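\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\one{\mathbf{1}}
\def\Sh{\hat{\mathcal S}}

\title{Stability-Free and Profile-Optimal Selection of\\ Heterogeneous Treatment Effect Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $p$ fitted estimators of a heterogeneous treatment effect (HTE), one would like to report a small set that contains the most accurate one with a prescribed probability. Guo and Gao proved asymptotic error control for an exponentially weighted rule, assuming that the nuisance learners are stable to second order. We prove their conclusion without any stability assumption and for arbitrarily growing $p$. The proof also shows that their rule can retain a candidate that a $z$-test would discard. We therefore propose a tuning-free rule that counts how many pairwise statistics exceed two thresholds. It needs no inner sample split, and it has a finite-sample error bound under arbitrary dependence when $\log^3p\lesssim n$. We then determine, up to universal constants, the sample size needed to discard a candidate as an explicit function of its entire profile of relative errors. The lower bound holds even for procedures that know the profile up to relabeling. Our rule attains it, and for the runner-up it locates the optimal threshold to within a bounded number of standard errors. A split-sample variant attains the optimal order for every $p$. On some profiles this improves on the locally minimax procedure of Kim and Ramdas by a factor of order $\log p$.
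\end{abstract}

\section{Introduction}

Modern software makes it easy to fit many estimators of a heterogeneous treatment effect. Deciding among them is harder, because no test set contains the effects that they try to predict. Doubly robust scores allow two candidates to be compared without these labels \cite{gao}. Guo and Gao \cite{guogao} combine such comparisons, using the exponential weights of Zhang et al.\ \cite{zll}, into a selection set. Their main result \cite[Theorem 3.2]{guogao} says that this set contains the best candidate with asymptotic probability at least $1-\alpha$.

This result has three limitations. It assumes that replacing one observation moves the fitted outcome regressions by $O(n^{-1})$, with second differences $o(n^{-1})$, which is hard to justify for black-box learners. It is a limit statement for a fixed list of candidates. Finally, it does not say when an inferior candidate is removed. For the noncausal version of the problem, the strongest general guarantee of removal that we know is due to Kim and Ramdas \cite{kr}. It is minimax over instances that share a gap to the winner and a number of confusing competitors. Such instances can still differ greatly in difficulty.

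In this paper we address all three points. Fix a candidate, and let $\Delta_{(1)}\ge\dots\ge\Delta_{(p-1)}$ be its standardized relative errors against the others, a positive value meaning that the competitor is better. We show that the sample size needed to remove the candidate with probability $1-\beta$, under the least favorable dependence between comparisons, is of order
\begin{equation}\label{eq:H}
H=\min_{k:\,\Delta_{(k)}>0}\ \max_{j\ge k}\ \frac{\log(j/k)+\log\frac1{\alpha\beta}}{\big(\Delta_{(k)}+\Delta_{(j)}^-\big)^2},
\qquad x^-=\max(-x,0).
\end{equation}
The price of multiplicity is thus a \emph{ratio} of two counts, and our procedure is built from such ratios.

Our contributions are the following.
\begin{itemize}
\item We remove the stability assumption from the theorem of \cite{guogao}, for their own algorithm and with no restriction on $p$ (Theorem~\ref{thm:ew}).
\item We introduce a count-ratio rule and bound its familywise error rate (FWER) in finite samples. It screens and tests on the same observations, under arbitrary dependence (Theorem~\ref{thm:fwer}).
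\item We prove that \eqref{eq:H} is both sufficient and necessary. For candidates of bounded rank the two bounds agree to within a bounded number of standard errors (Theorems~\ref{thm:upper} and~\ref{thm:lower}, Proposition~\ref{prop:split}).
\item We give instances on which our rule removes an inferior candidate with probability tending to one, while the rules of \cite{guogao} and \cite{kr} fail to do so (Proposition~\ref{prop:examples}).
\end{itemize}

\textbf{Organization.} Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:tests} describes the procedures and their error control. Section~\ref{sec:opt} establishes optimality, and Section~\ref{sec:conc} concludes. Related work and the remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Causal Background}

We observe i.i.d.\ triples $Z_i=(X_i,W_i,Y_i)$, $i\le n$, with covariates $X_i$, a binary treatment $W_i$ and outcome $Y_i=Y_i(W_i)$. Write $e(X)=\P(W=1\mid X)$, $\mu_w(X)=\E[Y\mid X,W=w]$ and $\tau(X)=\E[Y(1)-Y(0)\mid X]$.

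\begin{assumption}[Unconfoundedness and overlap]\label{a:id}
$(Y(0),Y(1))$ is independent of $W$ given $X$, and $\eta\le e(X)\le1-\eta$ for a constant $\eta>0$.
\end{assumption}

It follows that $\tau=\mu_1-\mu_0$. The candidates $\hat\tau_1,\dots,\hat\tau_p$, $p\ge2$, are trained on separate data and treated as fixed functions.

\subsection{Evaluation Metrics: Relative Error}

Fix the candidate $r$ under examination, and index its $m=p-1$ competitors by $s$. The relative error is
$\delta_s=\E(\hat\tau_r-\tau)^2-\E(\hat\tau_s-\tau)^2$. It is the mean of the score \cite{gao}
\[
t_s(Z)=\hat\tau_r^2-\hat\tau_s^2-2(\hat\tau_r-\hat\tau_s)\Gamma,\qquad
\Gamma=\mu_1-\mu_0+\frac{W(Y-\mu_1)}{e}-\frac{(1-W)(Y-\mu_0)}{1-e},
\]
where all functions are evaluated at $X$. Split the sample into halves $F_1,F_2$. On each half, $\hat t_s$ and $\tilde\Gamma$ denote the same expressions with nuisance estimates $(\tilde\mu_0,\tilde\mu_1,\tilde e)$ fitted on the other half. Norms and means of fitted functions are taken over a fresh observation, and maxima below range over both fits.

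\begin{assumption}[Boundedness]\label{a:bdd}
$Y$, the candidates and $\tilde\mu_0,\tilde\mu_1$ are bounded by a constant, and $\eta\le\tilde e\le1-\eta$.
\end{assumption}

\begin{assumption}[Nuisance accuracy]\label{a:nuis}
\[
\varepsilon_1=\max_w\big\{\|\tilde\mu_w-\mu_w\|_2+\|\tilde e-e\|_2\big\}=o_p(1),\qquad
\varepsilon_2=\max_w\|(\tilde\mu_w-\mu_w)(\tilde e-e)\|_1=o_p(n^{-1/2}).
\]
\end{assumption}

These are Assumptions 2.1--2.3 of \cite{guogao}, with the product condition read in absolute value and the boundedness of the scores, which their proofs use, made explicit. We never use their stability condition, Assumption 2.5.

The score is Lipschitz in the nuisances, and
$\E[\tilde\Gamma-\Gamma\mid X]=(\tilde e-e)\{(\tilde\mu_1-\mu_1)/\tilde e+(\tilde\mu_0-\mu_0)/(1-\tilde e)\}$.
Hence, with $\bar t_s=C_0\|\hat\tau_r-\hat\tau_s\|_\infty$ and $C_0$ depending only on the constants above,
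\begin{equation}\label{eq:dr}
|t_s|,|\hat t_s|\le\bar t_s,\qquad \|\hat t_s-t_s\|_2\le\bar t_s\varepsilon_1,\qquad |\E(\hat t_s-t_s)|\le\bar t_s\varepsilon_2 .
\end{equation}

\begin{assumption}[Non-degenerate scores]\label{a:var}
For all $s$, $\sigma_s^2=\Var(t_s)>0$ and $|t_s|,|\hat t_s|\le\kappa\sigma_s$.
\end{assumption}

Necessarily $\kappa\ge1$. The condition is scale-free, so candidates may be arbitrarily close to each other. Our finite-sample results depend on the nuisance learners only through
\[
\rho=\max_s\frac{\|\hat t_s-t_s\|_2}{\sigma_s},\qquad b=\sqrt n\,\max_s\frac{|\E(\hat t_s-t_s)|}{\sigma_s}.
\]
With the choice $\kappa=\max_s\bar t_s/\sigma_s$, \eqref{eq:dr} gives $\rho\le\kappa\varepsilon_1$ and $b\le\kappa\sqrt n\,\varepsilon_2$ for every $p$.

\subsection{Problem Formalization}

The \emph{profile} of $r$ is the vector with entries $\Delta_s=\delta_s/\sigma_s$, ordered as $\Delta_{(1)}\ge\dots\ge\Delta_{(m)}$. Let $q$ be the number of positive entries. We call $r$ a \emph{winner} if $q=0$; ties are allowed. A selection set should exclude each winner with probability at most $\alpha$. For a unique winner this is the FWER requirement of \cite{guogao}. When $q\ge1$, it should exclude $r$ with probability at least $1-\beta$.

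Throughout, $\alpha,\beta\in(0,1/4]$ and $L=\log(1/(\alpha\beta))$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may differ between occurrences.

\section{Testing Procedures}\label{sec:tests}

\subsection{The Exponentially Weighted Approach}

\noindent\textbf{Testing rule.} Algorithm 1 of \cite{guogao} divides each half into $K\ge2$ equal inner folds. For observation $i$, let $\hat\delta_s^{(i)}$ be the average of $\hat t_s$ over the other inner folds of its half. Put
\[
\omega_s^{(i)}=\frac{\exp(\lambda\hat\delta^{(i)}_s)}{\sum_j\exp(\lambda\hat\delta^{(i)}_j)},\qquad Q_i=\sum_s\omega_s^{(i)}\hat t_s(Z_i).
\]
The set $\Sh_{\rm EW}$ retains $r$ if $n^{-1/2}\sum_iQ_i<z_{1-\alpha}\hat\sigma$, where $\hat\sigma^2$ is the sample variance of the $Q_i$.

\medskip
\noindent\textbf{FWER control.} Let $\E_i$ integrate over $Z_i$ alone, and let $v_n^2=\Var(Q_1-\E_1Q_1)$. The conditions on $\lambda$ and $v_n$ below are those used in the proof in \cite{guogao}.

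\begin{theorem}[FWER control without stability]\label{thm:ew}
Let the distribution, the candidates, $p$ and $K$ vary arbitrarily with $n$, subject to Assumptions~\ref{a:id}--\ref{a:nuis}. Suppose that $0\le\lambda=o(\sqrt n)$ is deterministic and $\liminf v_n>0$. If $r$ is a winner for every $n$, then
\[
\liminf_{n\to\infty}\P(r\in\Sh_{\rm EW})\ge1-\alpha .
\]
\end{theorem}

The proof is in Appendix~\ref{app:ew}.

\subsection{Proposed Method}

\noindent\textbf{Motivation.} Theorem~\ref{thm:ew} holds because, for $\lambda=o(\sqrt n)$, the weights are asymptotically nonrandom. For the same reason they cannot tell apart competitors whose relative errors differ by $o(1/\lambda)$, which may be many standard errors. Testing only against the competitor that looks best on held-out data, as in \cite{kr}, has a different weakness. The empirical best can be a lucky tie even when half of all competitors beat $r$. Appendix~\ref{app:examples} makes both failures precise. We use instead the \emph{fraction} of plausible competitors that beat $r$ convincingly.

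\subsubsection{Testing Rule}

Let $\hat\delta_s$ and $\hat\sigma_s^2$ be the mean and variance of the $n$ cross-fitted scores $\hat t_s(Z_i)$. Define
\[
S_s=\sqrt n\,\hat\delta_s/\hat\sigma_s,\qquad N(x)=\#\{s:S_s\ge x\},
\]
with $S_s=0$ if $\hat\sigma_s=0$. The \emph{count-ratio set} $\Sh$ excludes $r$ if and only if
\begin{equation}\label{eq:rule}
\frac{N(x+1)}{N(x-2h-2)}\ \ge\ \frac{10x^3}{\alpha}\,e^{-hx+h^2/2}\qquad\text{for some integers }1\le h\le x .
\end{equation}
Here and below $0/0=0$. The rule has no temperature, inner folds, bootstrap or covariance estimate. It does not involve $p$, and a competitor below the lower threshold does not affect the ratio.

\subsubsection{FWER Control}

Let $\mathcal E_\ell=\{b\le1/4,\ \rho\le c/\sqrt\ell\}$ be the event that the nuisance fits are accurate, with $c$ sufficiently small.

\begin{theorem}[FWER control of the count-ratio test]\label{thm:fwer}
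Let Assumptions~\ref{a:id} and~\ref{a:var} hold, let $\ell=\log(p/\alpha)$, and suppose $n\ge C\kappa^2\ell^3$. If $r$ is a winner, then
\[
\P(r\notin\Sh)\le\alpha+\P(\mathcal E_\ell^c).
\]
\end{theorem}

For a fixed distribution and fixed candidates, Assumptions~\ref{a:bdd} and~\ref{a:nuis} give $\P(\mathcal E_\ell^c)\to0$. For growing $p$ with $\max_s\bar t_s/\sigma_s$ bounded, it suffices to add $\varepsilon_1=o_p(1/\sqrt{\log p})$.

\medskip
\noindent\textbf{Proof.} We compare $N$ with its counterpart for the true scores. Put
\[
G_s=\frac1{\sigma_s\sqrt n}\sum_{i=1}^nt_s(Z_i),\qquad \theta_s=\E G_s=\sqrt n\,\Delta_s,\qquad N^\circ(x)=\#\{s:G_s\ge x\}.
\]
The following inequality takes the place of a central limit theorem. It makes no assumption on the dependence between coordinates.

\begin{proposition}[Count-ratio inequality]\label{prop:ratio}
Suppose $\theta_s\le0$ and $|t_s|\le\kappa\sigma_s$ for all $s$. If $h\ge1$ and $\sqrt n\ge C\kappa h(h^2+\log 2m)$, then for every real $x$,
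\[
\E\frac{N^\circ(x)}{N^\circ(x-2h-1)}\le3e^{-hx+h^2/2}.
\]
\end{proposition}

\begin{lemma}[Comparison with the true scores]\label{lem:compare}
For each $A\ge1$ there are $c_A,C_A>0$ such that the following holds under Assumption~\ref{a:var} when $\ell\ge\log4p$ and $n\ge C_A\kappa^2\ell^3$. For all $s$ and $v\ge0$,
\begin{equation}\label{eq:tail}
\P\{\pm(G_s-\theta_s)\ge v\}\le2\exp\{-\min(v^2,A^2\ell)/2\}.
\end{equation}
Moreover, on $\{b\le1/4,\ \rho\le c_A/\sqrt\ell\}$ and outside an event of probability at most $e^{-2\ell}$,
\begin{equation}\label{eq:sandwich}
N(v+1)\le N^\circ(v)\le N(v-1)\qquad\text{for all }|v|\le A\sqrt\ell .
\end{equation}
\end{lemma}

These are proved in Appendices~\ref{app:ratio} and~\ref{app:compare}. Take $A=4$ and $x_0=\lceil3\sqrt\ell\rceil\le4\sqrt\ell$. By \eqref{eq:tail}, $\P\{N^\circ(x_0)>0\}\le2pe^{-9\ell/2}\le\alpha/8$. Also $e^{-2\ell}\le\alpha/8$.

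Suppose that $N^\circ(x_0)=0$ and \eqref{eq:sandwich} holds. Then \eqref{eq:rule} requires $x<x_0$, and its left side is at most $N^\circ(x)/N^\circ(x-2h-1)$. Proposition~\ref{prop:ratio} applies to every $h<x_0$. By Markov's inequality,
\[
\P(r\notin\Sh)\le\P(\mathcal E_\ell^c)+\frac\alpha4+\sum_{x\ge1}\sum_{h=1}^x\frac{3\alpha}{10x^3}\le\P(\mathcal E_\ell^c)+\alpha.\tag*{$\square$}
\]

\section{Optimality}\label{sec:opt}

\subsection{Setup}

Assume now that $q\ge1$. Besides the complexity $H$ of \eqref{eq:H}, we use the margin
\[
\mathcal M_n=\min_{q\le j\le m}\Big\{\sqrt n\big(\Delta_{(1)}+\Delta_{(j)}^-\big)-\sqrt{2\log(j/q)}\Big\},
\]
which is measured in standard errors.

\medskip
\noindent\textbf{A class of randomized experiments.} Our lower bounds hold already in a small model. Let $T\in\{-1,1\}^m$ have any law with $|\E T_s|\le1/2$ for all $s$. Independently draw a fair sign $\chi$ and $W\sim\mathrm{Bernoulli}(1/2)$. Set
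\[
V_s=2-\sqrt{4-T_s},\quad X=\chi V,\quad Y(1)=\chi,\quad Y(0)=-\chi,\quad \hat\tau_r=0,\quad \hat\tau_s(X)=X_s .
\]
Let $\mathcal P$ be the resulting class of laws of $Z$. Since $e=1/2$ and $\mu_0=-\mu_1$, we have $\Gamma=2\chi$, and therefore
\[
t_s=4V_s-V_s^2=T_s,\qquad \Delta_s=\E T_s\big/\sqrt{1-(\E T_s)^2}.
\]
The trivial fits $\tilde\mu_0=\tilde\mu_1=0$, $\tilde e=1/2$ also give $\tilde\Gamma=2\chi$. So on $\mathcal P$ all our assumptions hold, with $\kappa=2$ and $\rho=b=0$.

A possibly randomized rule is \emph{valid} if it excludes $r$ with probability at most $\alpha$ under every law in $\mathcal P$ for which $r$ is a winner. Its \emph{power at $\Delta$} is its smallest exclusion probability over the laws in $\mathcal P$ whose profile is exactly a permutation of $\Delta$. The rule may be designed with knowledge of $\Delta$.

\subsection{Main Results}

\begin{theorem}[Exclusion of inferior candidates]\label{thm:upper}
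Let Assumptions~\ref{a:id} and~\ref{a:var} hold, let $\ell=\log(p/(\alpha\beta))$, and suppose $n\ge C\kappa^2\ell^3$. Then $\P(r\in\Sh)\le\beta+\P(\mathcal E_\ell^c)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $n\ge CH$;
\item[(b)] $\mathcal M_n\ge C\sqrt{L+\log q}$;
\item[(c)] $\mathcal M_n\ge C\sqrt L$ and $\Delta_{(1)}=\Delta_{(q)}$.
\end{enumerate}
\end{theorem}

The restriction $n\gtrsim\log^3p$ in (a) can be removed by splitting the sample.

\begin{proposition}[Arbitrarily many candidates]\label{prop:split}
Let Assumptions~\ref{a:id} and~\ref{a:var} hold, and suppose that numbers $\bar t_s$ with $|t_s|,|\hat t_s|\le\bar t_s\le\kappa\sigma_s$ are known. For every $p$, the rule of Appendix~\ref{app:split} excludes a winner with probability at most $\alpha+\P(b>1)$. If $q\ge1$ and $n\ge C\kappa^2H$, it retains $r$ with probability at most $\beta+\P(b>1)$.
\end{proposition}

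\begin{theorem}[Lower bounds for every profile]\label{thm:lower}
Let $m\ge1$, and let $\Delta\in[-1/12,1/12]^m$ have $q\ge1$ positive entries.
\begin{enumerate}
\item[(a)] If $n\le cH$, no valid rule has power $1-\beta$ or more at $\Delta$.
\item[(b)] If $n\ge C\log^3p$ and $\mathcal M_n\le-M$ with $M\ge C$, every valid rule has power at most $\alpha+3e^{-M^2/2048}$ at $\Delta$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:upper}--\ref{app:lower}.

\medskip
\noindent\textbf{Optimal sample size.} Let $n^*(\Delta)$ be the least $n$ at which some valid rule has power at least $1-\beta$ at $\Delta$. On $\mathcal P$ we may take $\bar t_s=1$. Hence, for every $p$ and every profile in Theorem~\ref{thm:lower},
\[
cH\le n^*(\Delta)\le CH .
\]
The upper bound is attained without knowledge of $\Delta$ or $\beta$.

\medskip
\noindent\textbf{Sharp threshold.} Fix $\alpha$ and $\beta$, and let $n\gtrsim\log^3p$. Suppose that $q$ is bounded, as it is for the runner-up, or that the positive gaps are equal. Then the best possible power rises from nearly $\alpha$ to $1-\beta$ within a bounded window of $\mathcal M_n$, and the count-ratio rule succeeds above this window. Both terms in $\mathcal M_n$ can be of order $\sqrt{\log p}$, so this identifies the leading constant as well.

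\medskip
\noindent\textbf{Comparison with the confusion-set rate.} Take unit variances. The confusion set $\mathbb C$ of \cite{kr} consists of the $s$ with $\Delta_{(1)}/2\le\Delta_{(1)}-\Delta_s\le C_n\sqrt{\log(p)/n}$, where $C_n\to\infty$. Their test is consistent when $n\Delta_{(1)}^2\gg1\vee\log|\mathbb C|$. Choose $k=\#\{s:\Delta_s>\Delta_{(1)}/2\}$ in \eqref{eq:H}. For $j\le k+|\mathbb C|$ we have $j/k\le1+|\mathbb C|$. For larger $j$ we have $\Delta_{(k)}+\Delta_{(j)}^-\ge\frac12C_n\sqrt{\log(p)/n}$. Thus
\[
H\le4\{L+\log(1+|\mathbb C|)\}/\Delta_{(1)}^2+o(n),
\]
and their condition implies ours. Proposition~\ref{prop:examples}(b) shows that their procedure can need a sample larger than $H$ by a factor of order $\log p$.

\section{Conclusion}\label{sec:conc}

Valid selection of HTE estimators requires neither stable nuisance learners nor a second layer of sample splitting. The difficulty of discarding a candidate is given by \eqref{eq:H}, and ratios of exceedance counts adapt to it.

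Two limitations remain. First, optimality refers to the least favorable dependence for a given profile, so a rule that exploits a favorable covariance can do better on a particular instance. Second, the constants in \eqref{eq:rule} are conservative: with $p=2$ and $\alpha=0.1$ the rule needs $S_s\ge6$. We have run no experiments and do not claim gains for short candidate lists at moderate sample sizes.

\appendix

\section{Notation Summary}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$m,\ q$ & Number of competitors of $r$; number that are strictly better\\
$\Delta_s,\ \theta_s$ & Standardized relative error; $\theta_s=\sqrt n\,\Delta_s$\\
$u_j$ & $\sqrt n\,\Delta_{(j)}^-$\\
$N,\ N^\circ$ & Exceedance counts for the estimated and the true scores\\
$\kappa,\ \rho,\ b$ & Standardized score bound, nuisance error and nuisance bias\\
\bottomrule
\end{tabular}
\end{center}

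\section{Related Work}

\subsection{Evaluation of HTE Estimators}
The relative error score is due to Gao \cite{gao}, and the selection problem to Guo and Gao \cite{guogao}. Conditioning on the training fold to control nuisance errors is the standard cross-fitting argument \cite{dml}. The covariance bound in Appendix~\ref{app:ew} is of the type used for cross-validation by Bayle et al.\ \cite{bayle}.

\subsection{Argmin Inference}
Subset selection goes back to Gupta \cite{gupta}. The methods of \cite{zll,kr,tk} allow many dependent coordinates. Those of \cite{kr} also cover unbounded and heavy-tailed data, which we do not. Two-step tests of moment inequalities \cite{rsw,cck} and the zoom correction \cite{zf} discount distant competitors when calibrating a maximum. The recent papers \cite{bakshi,effmult} concern the value of a selected winner. We are not aware of an earlier characterization like \eqref{eq:H}.

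\subsection{Conditionalized Tests}
Rule \eqref{eq:rule} resembles a Simes test \cite{simes} applied after large $p$-values are discarded. Discarding was proposed by Zhao et al.\ \cite{zss} and Ellis et al.\ \cite{epg}. They prove validity under independence and special forms of dependence, and \cite{epg} shows that it can fail under negative correlation. Without discarding, the Simes test is valid up to a constant factor under every Gaussian correlation \cite{wei}. Proposition~\ref{prop:ratio} allows discarding, arbitrary dependence and non-Gaussian scores together.

The weights in Appendix~\ref{app:split} are inspired by NormalHedge \cite{cfh}, whose regret also involves the logarithm of a ratio of counts. The lower bounds use the classical mixture and truncated second moment methods \cite{is}.

\section{Additional Algorithm}\label{app:split}

The rule of Proposition~\ref{prop:split} divides the sample into three equal parts. We take $n$ divisible by three, discarding at most two observations.
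\begin{enumerate}
\item Fit the nuisances on the first part. The quantity $b$ refers to this fit.
\item Compute $U_s=(n/3)^{-1/2}\sum_i\hat t_s(Z_i)/\bar t_s$ on the second part, and $U_s'$ likewise on the third.
\item Draw $\hat s$ with probability proportional to $\exp(U_s^2/8)\one\{U_s\ge0\}$. If all weights vanish, retain $r$.
\item Exclude $r$ if $U'_{\hat s}\ge1+\sqrt{2\log(1/\alpha)}$.
\end{enumerate}

\section{Power Analysis of Earlier Methods}\label{app:examples}

The test of \cite{kr} selects the competitor with the largest mean, or studentized mean, on one half of the data. It then applies a one-sided $z$-test on the other half.

\begin{proposition}\label{prop:examples}
For each of the following there is a sequence of laws in $\mathcal P$, with $q\ge1$, along which $\P(r\notin\Sh)\to1$ and the stated failure occurs.
\begin{enumerate}
\item[(a)] For any given sequence $0\le\lambda=o(\sqrt n)$, $\P(r\notin\Sh_{\rm EW})\to0$.
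\item[(b)] For any given $q\to\infty$ and $a_n\to\infty$ with $\log^3q=o(n)$ and $a_n^2=o(\log q)$, we have $m=2q$ and $n/H\asymp a_n^2$, yet the test of \cite{kr} excludes $r$ with probability tending to $\alpha$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Choose $a_n\to\infty$ with $a_n(\lambda+1)=o(\sqrt n)$. Let $T_1,T_2$ be independent signs with means $a_n/\sqrt n$ and $-2a_n/\sqrt n$. The weights $\pi$ of Appendix~\ref{app:ew} tend to $(1/2,1/2)$. By \eqref{eq:weights} and \eqref{eq:expansion},
\[
n^{-1/2}\sum_iQ_i=O_p(1)+a_n\{-1/2+o_p(1)\}\to-\infty .
\]

(b) Let $T_1=\dots=T_q$ have mean $a_n/\sqrt n$, and let the other $q$ coordinates be independent fair signs. On the selection half, the normalized sum of $T_1$ is $O_p(a_n)$. The largest normalized sum among the fair signs exceeds $\sqrt{\log q}$ with probability tending to one, by the binomial moderate deviation estimate. Studentizing signs preserves this order. The selected competitor therefore has mean zero with probability tending to one, and the rejection probability tends to $\alpha$.

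In both cases $H\asymp Ln/a_n^2$, so Theorem~\ref{thm:upper}(a) eventually applies for each fixed $\beta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ew}}\label{app:ew}

In this appendix $C$ may depend on the constants in Assumptions~\ref{a:id} and~\ref{a:bdd}. Choose a deterministic $\gamma_n\to0$ such that $\lambda/\sqrt n\le\gamma_n$ and, with probability tending to one, $\varepsilon_1\le\gamma_n$ and $\sqrt n\,\varepsilon_2\le\gamma_n$. Define nonrandom weights and i.i.d.\ variables by
\[
\pi_s=\frac{e^{\lambda\delta_s}}{\sum_je^{\lambda\delta_j}},\qquad Q_i^\circ=\sum_s\pi_st_s(Z_i).
\]
In Steps 1 and 2 we condition on $F_1$ and on a fit from $F_1$ that satisfies these bounds, and we take $i\in F_2$.

\medskip
\noindent\textbf{Step 1: The weights are nearly nonrandom.} Put $g_s=\lambda(\hat\delta_s^{(i)}-\delta_s)$. The average $\hat\delta_s^{(i)}$ has at least $n/4$ bounded i.i.d.\ terms. By \eqref{eq:dr} and Hoeffding's lemma, $|\E g_s|\le C\gamma_n^2$, and $g_s-\E g_s$ is sub-Gaussian with variance proxy $C\gamma_n^2$. Hence $\E(e^{g_s}-1)^2\le\E g_s^2e^{2|g_s|}\le C\gamma_n^2$.

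Since $\omega_s^{(i)}=\pi_se^{g_s}/\sum_j\pi_je^{g_j}$,
\[
\|\omega^{(i)}-\pi\|_1\le\Big|1-\sum_j\pi_je^{g_j}\Big|+\sum_s\pi_s|e^{g_s}-1|\le2\sum_s\pi_s|e^{g_s}-1|.
\]
Also $Q_i-Q_i^\circ=\sum_s(\omega_s^{(i)}-\pi_s)\hat t_s(Z_i)+\sum_s\pi_s(\hat t_s-t_s)(Z_i)$. Jensen's inequality and \eqref{eq:dr} now give, for every $p$,
\begin{equation}\label{eq:weights}
\E\|\omega^{(i)}-\pi\|_1^2\le C\gamma_n^2,\qquad \E(Q_i-Q_i^\circ)^2\le C\gamma_n^2 .
\end{equation}

\noindent\textbf{Step 2: The centered remainders are negligible.} Let $D_i=(Q_i-Q_i^\circ)-\E_i(Q_i-Q_i^\circ)$, so that $\E D_i^2\le C\gamma_n^2$. Let $j\in F_2\setminus\{i\}$. Replacing $Z_j$ changes each $\lambda\hat\delta_s^{(i)}$ by at most $C\lambda/n$. It therefore changes $\omega^{(i)}$ in $\ell_1$, and hence $D_i$, by at most $C\lambda/n$. Because $\E_iD_i=\E_jD_j=0$,
\[
\E D_iD_j=\E\big[(D_i-\E_jD_i)(D_j-\E_iD_j)\big]\le C\lambda^2/n^2\le C\gamma_n^2/n .
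\]
Thus $\E\big(n^{-1/2}\sum_{i\in F_2}D_i\big)^2\le C\gamma_n^2$.

\medskip
\noindent\textbf{Step 3: Conclusion.} Exchanging the halves and removing the conditioning, we obtain
\begin{equation}\label{eq:expansion}
\frac1{\sqrt n}\sum_iQ_i=\frac1{\sqrt n}\sum_i(Q_i^\circ-\E Q_i^\circ)+\frac1{\sqrt n}\sum_i\E_iQ_i+o_p(1).
\end{equation}
If $r$ is a winner, then $\E_iQ_i\le\sum_s\omega_s^{(i)}\delta_s+C\varepsilon_2\le C\varepsilon_2$. So the second term is bounded above by $o_p(1)$.

Let $v_\circ^2=\Var(Q_1^\circ)$. By \eqref{eq:weights} and boundedness, $\hat\sigma-v_\circ\to0$ in probability and $v_n-v_\circ\to0$. In particular $\liminf v_\circ>0$. The Berry--Esseen theorem for the bounded i.i.d.\ variables $Q_i^\circ$ completes the proof.\qed

\section{Proof of Proposition~\ref{prop:ratio}}\label{app:ratio}

We tilt the data so that $G_s$ increases by about $h$, and show that no coordinate moves by much more than $h$.

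\medskip
\noindent\textbf{Step 1: Tilting.} Let $\xi=(t_j(Z)/\sigma_j)_{j\le m}$ have law $P$, and put $\zeta=\xi-\E\xi$ and $\gamma=h/\sqrt n$. Then $\E\zeta_j^2=1$, $|\zeta_j|\le2\kappa$ and $2\kappa\gamma\le1$. Fix $s$, and let $\varphi=\E e^{\gamma\zeta_s}$ and $f=e^{\gamma\zeta_s}/\varphi$.

For $|y|\le1$ we have $|e^y-1-y|\le y^2$ and $|e^y-1-y-y^2/2|\le|y|^3$. Therefore $1\le\varphi\le1+\gamma^2$ and
\begin{equation}\label{eq:phi}
\varphi^n\le\exp(h^2/2+2\kappa h^3/\sqrt n)\le\tfrac32e^{h^2/2}.
\end{equation}
The same bounds give
\[
|f-1-\gamma\zeta_s|\le3\gamma^2(1+\zeta_s^2),\qquad |f-1|\le4\gamma(1+|\zeta_s|).
\]

\noindent\textbf{Step 2: Coupling.} Couple $\xi\sim P$ and $\xi'\sim fP$ maximally. They agree except on an event on which their sub-probability laws are $(1-f)_+P$ and $(f-1)_+P$. For every $j$, using $|\E\zeta_j\zeta_s|\le1$,
\[
|\E(\xi_j'-\xi_j)|=|\E\zeta_j(f-1)|\le\gamma+12\kappa\gamma^2,\qquad
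\E(\xi_j'-\xi_j)^2\le2\E\zeta_j^2|f-1|\le24\kappa\gamma .
\]
Take $n$ independent such pairs. Let $G,G'$ be the sums divided by $\sqrt n$, and let $N'$ be the exceedance count of $G'$.

The mean of $G_j'-G_j$ is at most $h+12\kappa h^2/\sqrt n\le h+1/4$ in absolute value. Its variance is at most $24\kappa h/\sqrt n$, and its centered summands are bounded by $4\kappa/\sqrt n$. By Bernstein's inequality,
\begin{equation}\label{eq:couple}
\P\big(\|G'-G\|_\infty>h+\tfrac12\big)\le2m\exp\{-c\sqrt n/(\kappa h)\}\le1/m .
\end{equation}

\noindent\textbf{Step 3: Change of measure.} Put $y=x-h-1/2$. Suppose that $\|G'-G\|_\infty\le h+1/2$ and $G'_s\ge x$. Then $G_s\ge y$, and every $j$ with $G_j\ge y$ has $G_j'\ge x-2h-1$. So, outside the event in \eqref{eq:couple},
\[
\frac{\one\{G_s'\ge x\}}{N'(x-2h-1)}\le\frac{\one\{G_s\ge y\}}{N^\circ(y)} .
\]
The left side never exceeds one.

The likelihood ratio of the tilted sample to the original sample is $e^{h(G_s-\theta_s)}/\varphi^n$. Since $\theta_s\le0$, it is at least $e^{hx}/\varphi^n$ on $\{G_s\ge x\}$. By \eqref{eq:phi},
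\[
\E\frac{\one\{G_s\ge x\}}{N^\circ(x-2h-1)}
\le\varphi^ne^{-hx}\,\E\frac{\one\{G'_s\ge x\}}{N'(x-2h-1)}
\le\frac32e^{-hx+h^2/2}\Big(\E\frac{\one\{G_s\ge y\}}{N^\circ(y)}+\frac1m\Big).
\]
The last expectation is under the original law, whatever $s$ is. Sum over $s$ and use $\sum_s\one\{G_s\ge y\}/N^\circ(y)\le1$.\qed

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

For $0\le v\le A\sqrt\ell$, Bernstein's inequality bounds the probability in \eqref{eq:tail} by
\[
\exp\Big\{-\frac{v^2/2}{1+2\kappa v/(3\sqrt n)}\Big\}\le\exp\Big\{-\frac{v^2}2+\frac{\kappa v^3}{3\sqrt n}\Big\}\le2e^{-v^2/2}.
\]
Larger $v$ follow by monotonicity.

Put $R_{is}=(\hat t_s-t_s)(Z_i)/\sigma_s$ and $\rho_0=c_A/\sqrt\ell$. Condition on one half and on a fit from it that satisfies the stated bounds on $b$ and $\rho$. On the other half the $R_{is}$ are i.i.d., with
\[
|R_{is}|\le2\kappa,\qquad |\E R_{is}|\le1/(4\sqrt n),\qquad \E R_{is}^2\le\rho_0^2 .
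\]
Apply Bernstein's inequality to $R_{is}$ and $R_{is}^2$ on each half. Apply it also to the first two centered moments of $t_s/\sigma_s$ on the whole sample. This takes at most $10m$ one-sided bounds, and we allow each a failure probability $e^{-5\ell}$. Outside an event of probability $10me^{-5\ell}\le e^{-2\ell}$, for all $s$,
\[
\Big|\frac1{\sqrt n}\sum_iR_{is}\Big|\le\frac14+C\Big(\rho_0\sqrt\ell+\frac{\kappa\ell}{\sqrt n}\Big),\qquad
\frac1n\sum_iR_{is}^2\le C\Big(\rho_0^2+\frac{\kappa^2\ell}n\Big),
\]
and the sample standard deviation of $t_s/\sigma_s$ is within $C\kappa\sqrt{\ell/n}$ of one.

The sample standard deviation is a seminorm, so $\varsigma_s=\hat\sigma_s/\sigma_s$ satisfies $|\varsigma_s-1|\le C(\rho_0+\kappa\sqrt{\ell/n})$. For suitable $c_A$ and $C_A$ we conclude that
\[
|\varsigma_sS_s-G_s|\le\tfrac12,\qquad |\varsigma_s-1|(A\sqrt\ell+1)\le\tfrac12 .
\]
For $|v|\le A\sqrt\ell$ these give $S_s\ge v+1\Rightarrow G_s\ge v\Rightarrow S_s\ge v-1$, which is \eqref{eq:sandwich}.\qed

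\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Label the competitors so that $\theta_1\ge\dots\ge\theta_m$, and write $u_j=\theta_j^-$. We fix a large universal constant $C_1\ge48$ and then apply Lemma~\ref{lem:compare} with $A=C_1+2$.

\medskip
\noindent\textbf{Step 1: A sufficient condition.} We claim that the conclusion holds if, for some $k\le q$ and numbers $a,M$,
\begin{equation}\label{eq:suff}
C_1\sqrt L\le M\le a\le\min(\theta_k,A\sqrt\ell),\qquad \E N^\circ(a-M/2)\le5ke^{Ma/256}.
\end{equation}
By \eqref{eq:tail}, each $s\le k$ has $G_s<a-M/8$ with probability at most $2e^{-M^2/128}$. Two applications of Markov's inequality give
\[
N^\circ(a-M/8)\ge k/2,\qquad N^\circ(a-M/2)\le20ke^{Ma/256}/\beta,
\]
except with probability $4e^{-M^2/128}+\beta/4\le\beta/2$. On $\mathcal E_\ell$, \eqref{eq:sandwich} fails with probability at most $e^{-2\ell}\le\beta/2$.

Take $x=\lfloor a-M/8\rfloor-2$ and $h=\lfloor M/8\rfloor$. Since $M\ge48$,
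\[
x+2\le a-M/8,\qquad x-2h-3\ge a-M/2,\qquad M/16\le h\le a/2\le x .
\]
By \eqref{eq:sandwich}, the left side of \eqref{eq:rule} is at least $N^\circ(x+2)/N^\circ(x-2h-3)\ge\beta e^{-Ma/256}/40$. Since $hx-h^2/2\ge hx/2\ge Ma/64$, the right side is at most $10a^3e^{-Ma/64}/\alpha$. So $r$ is excluded once $3Ma/256\ge L+\log(400a^3)$. This holds for large $C_1$, because $a\ge M\ge C_1\sqrt L$.

\medskip
\noindent\textbf{Step 2: Case (a).} Let $n\ge C_1^2H$, let $k$ attain the minimum in \eqref{eq:H}, and put $a=\min(\theta_k,C_1\sqrt\ell)$. Since $\log(j/k)+L\le\ell$,
\begin{equation}\label{eq:sep}
(a+u_j)^2\ge C_1^2\{\log(j/k)+L\}\qquad(j\ge k).
\end{equation}
Taking $j=k$ gives $a\ge C_1\sqrt L$. From $u_j^2\ge(a+u_j)^2/2-a^2$ and $C_1^2\ge1024$ we get
\begin{equation}\label{eq:sum}
\sum_{j=1}^me^{-u_j^2/256}\le k+e^{a^2/256}\sum_{j>k}(k/j)^2\le2ke^{a^2/256}.
\end{equation}
By \eqref{eq:tail}, $\P(G_j\ge0)\le2e^{-u_j^2/2}+2e^{-A^2\ell/2}$; this is trivial when $u_j=0$. Hence
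\[
\E N^\circ(a/2)\le\E N^\circ(0)\le4ke^{a^2/256}+1,
\]
and \eqref{eq:suff} holds with $M=a$.

\medskip
\noindent\textbf{Step 3: Cases (b) and (c).} Take $k=1$ in case (b) and $k=q$ in case (c). Put $M=C_1\sqrt{L+\log(q/k)}\le C_1\sqrt\ell$. With $C=C_1+2$, the hypothesis implies
\[
\theta_k+u_j\ge\sqrt{2\log(j/k)}+M\qquad(j\ge k).
\]
This is immediate in case (c). In case (b), use $\sqrt{2\log j}\le\sqrt{2\log(j/q)}+\sqrt{2\log q}$ for $j\ge q$, and $\theta_1\ge\mathcal M_n$ for $j<q$.

The display remains true with $\theta_k$ replaced by $a=\min(\theta_k,\sqrt{2\ell}+M)$, and $M\le a\le A\sqrt\ell$. For $j>q$ we have $\theta_j=-u_j$, so \eqref{eq:tail} gives
\begin{align*}
\E N^\circ(a-M/2)&\le q+1+2\sum_{j>k}\frac kj\,e^{-(M/2)\sqrt{2\log(j/k)}}\\
&\le q+1+2k\int_0^\infty e^{-(M/2)\sqrt{2w}}\,dw=q+1+\frac{8k}{M^2}\le3q .
\end{align*}
Finally $q\le ke^{M^2/256}\le ke^{Ma/256}$, so \eqref{eq:suff} holds.\qed

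\section{Proof of Proposition~\ref{prop:split}}

Condition on a nuisance fit with $b\le1$. By Hoeffding's lemma, $U_s$ and $U_s'$ are sub-Gaussian with variance proxy one about their common mean. This mean is within $1$ of $\sqrt{n/3}\,\delta_s/\bar t_s$. If $r$ is a winner, all the means are at most $1$. Since $\hat s$ is independent of the third part, $r$ is then excluded with probability at most $\alpha$.

Now let $n\ge3C_1^2\kappa^2H$ with $C_1$ large. Label the competitors in decreasing order of $\Delta_s$, and let $k$ attain the minimum in \eqref{eq:H}. In this appendix only, put
\[
a=\sqrt{n/3}\,\Delta_{(k)}/\kappa,\qquad u_j=\sqrt{n/3}\,\Delta_{(j)}^-/\kappa .
\]
Then \eqref{eq:sep} holds, and so does \eqref{eq:sum}.

Each $s\le k$ has $\E U_s\ge a-1\ge3a/4$, so $\P(U_s<a/2)\le e^{-a^2/32}$. By Markov's inequality, the total weight is at least $(k/2)e^{a^2/32}$ except with probability $2e^{-a^2/32}$.

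Call $j$ \emph{weak} if $\E U_j\le a/8$, and put $\xi=U_j-\E U_j$. For weak $j$, on $\{U_j\ge0\}$ we have
\[
U_j^2/8\le a^2/256+\xi^2/4,\qquad \xi^2\ge(u_j-1)_+^2\ge u_j^2/2-1 .
\]
Sub-Gaussianity gives $\E e^{3\xi^2/8}\le2$. So the expected weight of $j$ is at most $3\exp(a^2/256-u_j^2/16)$. By \eqref{eq:sum}, the weak competitors have expected total weight at most $6ke^{a^2/128}$. Hence $\hat s$ is weak or undefined with probability at most $2e^{-a^2/32}+12e^{-3a^2/128}$.

Otherwise $U'_{\hat s}\ge a/16\ge1+\sqrt{2\log(1/\alpha)}$, except with probability $e^{-a^2/512}$. As $a\ge C_1\sqrt L$, these probabilities sum to at most $\beta$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

On $\mathcal P$ the data are generated from $T$ by a fixed randomization. It therefore suffices to consider rules that observe $n$ copies of $T$. Label the competitors so that $\Delta_1\ge\dots\ge\Delta_m$, and put $\theta_s=\sqrt n\,\Delta_s$ and $u_s=\theta_s^-$. The profile $\Delta$ corresponds to the means $\psi_s=\Delta_s/\sqrt{1+\Delta_s^2}$. Note that $\psi_s$ lies between $0$ and $\Delta_s$.

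\subsection{Hiding One Group of Competitors}

Let $\Lambda_1,\dots,\Lambda_B$ be independent copies of $\Lambda=\prod_{i\le n}(1+\nu\zeta^{(i)})$, where the $\zeta^{(i)}$ are independent fair signs. Then
\[
\mathsf T(\nu,B)=\tfrac12\E\Big|B^{-1}\sum_v\Lambda_v-1\Big|
\]
is the total variation distance between an $n\times B$ array of fair signs and one in which a uniformly chosen column has mean $\nu$. For any $\Lambda_0>0$,
\begin{equation}\label{eq:T}
\mathsf T(\nu,B)\le\big(e^{n\nu^2}/B\big)^{1/2},\qquad \mathsf T(\nu,B)\le\P_\nu(\Lambda>\Lambda_0)+(\Lambda_0/B)^{1/2},
\end{equation}
where the signs have mean $\nu$ under $\P_\nu$. The first bound follows from Cauchy--Schwarz and $\E\Lambda^2=(1+\nu^2)^n$. For the second, split $\Lambda$ at $\Lambda_0$, and use $\E\Lambda\one\{\Lambda>\Lambda_0\}=\P_\nu(\Lambda>\Lambda_0)$ and $\E\Lambda^2\one\{\Lambda\le\Lambda_0\}\le\Lambda_0$.

The next lemma hides a group $I$ in a pool $J$ while preserving the profile exactly.

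\begin{lemma}\label{lem:hide}
Let $I,J$ be disjoint sets of sizes $k$ and $D$ whose means $\psi_s$ lie in an interval that contains $0$ and has length $R\in(0,1/4]$. Let $B\ge1$ be an integer with $D\ge2kB$, let $\gamma\in\{0,1/4\}$, and put $\nu=R/(1-\gamma-R)$. There are conditional laws $\mathsf K_0,\dots,\mathsf K_B$ of $(T_s)_{s\in I\cup J}$, given a sign $\zeta_0$, with the following properties.
\begin{enumerate}
\item[(i)] Under $\mathsf K_v$, $\E[T_s\mid\zeta_0]=\psi_s^{(v)}+\gamma\zeta_0$. For $v\ge1$, $\psi^{(v)}$ is a permutation of $(\psi_s)_{s\in I\cup J}$. Every entry of $\psi^{(0)}$ belongs to $\{\psi_s:s\in J\}$.
\item[(ii)] Consider $n$ independent draws, with any fixed values of $\zeta_0$. The total variation distance between their law under $\mathsf K_0$ and the average of their laws under $\mathsf K_1,\dots,\mathsf K_B$ is at most
\[
\mathsf T(\nu,B)+2\sqrt n\,RkB/D .
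\]
\end{enumerate}
\end{lemma}

\begin{proof}
Sort $J$ by its means and cut off $\lfloor D/B\rfloor\ge D/(2B)\ge k$ consecutive runs of length $B$. The ranges of the means in these runs sum to at most $R$. So the $k$ narrowest runs have total range at most $2RkB/D$. Pair them with the elements of $I$. This gives a table with rows $i\le k$, in which column $0$ contains $I$ and columns $1,\dots,B$ contain the runs. Write $\psi_{iv}$ for its means.

Draw independent hidden signs $\zeta_1,\dots,\zeta_B$. They are fair, except that $\E\zeta_v=\nu$ under $\mathsf K_v$ for $v\ge1$. Given $\zeta_0,\dots,\zeta_B$, draw the $T_s$ independently with means
\[
\begin{cases}
\psi_{iv'}+\gamma\zeta_0+(\psi_{i0}-\psi_{iv'})\zeta_{v'}/\nu&\text{at position }(i,v'),\ v'\ge1,\\
\psi_{i,\max(v,1)}+\gamma\zeta_0&\text{at position }(i,0),\text{ under }\mathsf K_v,\\
\psi_s+\gamma\zeta_0&\text{for }s\in J\text{ outside the table.}
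\end{cases}
\]
These are bounded in absolute value by $R+\gamma+R/\nu=1$. For $v\ge1$, $\mathsf K_v$ exchanges the means of columns $0$ and $v$. This proves (i).

Let $\mathsf K_v'$ be $\mathsf K_v$ with column $0$ drawn as under $\mathsf K_0$. Given $\zeta_0$, this column is independent of the rest and has independent entries with means in $[-1/2,1/2]$. The Kullback--Leibler divergence between signs with means $y$ and $y'$ is at most $(y-y')^2/(1-y'^2)$. So the divergence between $n$ draws from $\mathsf K_v$ and from $\mathsf K_v'$ is at most
\[
2n\sum_i(\psi_{iv}-\psi_{i1})^2\le2n(2RkB/D)^2 .
\]
Pinsker's inequality gives the second term in (ii). The laws $\mathsf K_0,\mathsf K_1',\dots,\mathsf K_B'$ apply one and the same randomization to the hidden signs, so data processing gives the first term.
\end{proof}

\subsection{Proof of Part (a)}

Here $c$ is a fixed, sufficiently small constant. Suppose that $n\le cH$ and that a valid rule has power at least $1-\beta$ at $\Delta$. We hide the large positive gaps scale by scale, and then remove the small ones by a common shift.

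\medskip
\noindent\textbf{Step 1: Choosing the pools.} By \eqref{eq:H}, each $k\le q$ has some $j(k)\ge k$ with
\[
(\theta_k+u_{j(k)})^2\le c\{\log(j(k)/k)+L\}.
\]
Put $a_0=(\sqrt c\,L)^{1/2}$ and $q_0=\#\{k:\theta_k>a_0\}$. If $q_0=0$ there are no groups to hide. Otherwise, for $k\le q_0$ we have $cL\le\theta_k^2/2$, and so
\[
(\theta_k+u_{j(k)})^2\le2c\log(j(k)/k).
\]
In particular $\log(j(q_0)/q_0)\ge L/(2\sqrt c)$, whence $j(q_0)\ge2q_0$. Put $j^*(k)=\max\{j(k),j(q_0)\}$. The last display, applied to $k$ and to $q_0$, shows that $\theta_k^2$ and $u_{j^*(k)}^2$ are both at most $2c\log(j^*(k)/k)$.

For each $g\ge1$ such that $I_g=\{k:2^{g-1}a_0<\theta_k\le2^ga_0\}$ is nonempty, define
\[
k_g=\max I_g,\qquad j_g=j^*(k_g),\qquad w_g=\log(j_g/k_g),\qquad d_g=2\theta_{k_g}+u_{j_g}.
\]
Since $d_g\ge2^ga_0$, we obtain
\begin{equation}\label{eq:wg}
d_g^2\le18c\,w_g,\qquad w_g\ge\frac{4^gL}{18\sqrt c}.
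\end{equation}
The pools $J_g=\{j\in(q_0,j_g]:j-q_0\equiv2^{g-1}\bmod2^g\}$ are disjoint. As $j_g\ge2q_0$, \eqref{eq:wg} gives
\[
|J_g|\ge\lfloor j_g/2^{g+1}\rfloor\ge k_ge^{3w_g/4}.
\]
Also $|I_g|\le k_g$. The means on $I_g\cup J_g$ lie in $n^{-1/2}[-u_{j_g},2\theta_{k_g}]$, an interval of length $R_g=d_g/\sqrt n\le3/12$.

\medskip
\noindent\textbf{Step 2: Hiding the large gaps.} Apply Lemma~\ref{lem:hide} to $(I_g,J_g)$ with $\gamma=1/4$ and $B=\lceil e^{w_g/4}\rceil$. Then $\nu\le2R_g$, so $n\nu^2\le72c\,w_g\le w_g/8$. By \eqref{eq:T} and \eqref{eq:wg}, the distance in (ii) is at most
\[
e^{-w_g/16}+4d_ge^{-w_g/2}\le2e^{-w_g/16},\qquad\text{and}\qquad \sum_g2e^{-w_g/16}\le e^{-L}=\alpha\beta .
\]

For each observation let $\zeta_0$ be a fair sign shared by all groups. Given $\zeta_0$, let the groups be independent, and let each unused $T_s$ be an independent sign with mean $\psi_s+\zeta_0/4$. Every choice of an index $v\ge1$ in each group gives a law in $\mathcal P$ whose profile is a permutation of $\Delta$.

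Let $P_1$ be the law that uses $\mathsf K_0$ in every group. Choose the indices $v$ independently and uniformly. Given the $n$ values of $\zeta_0$, both the resulting mixture and $P_1^n$ are products over the groups. Their total variation distance is therefore at most $\alpha\beta$. So the exclusion probability $\pi_1$ under $P_1$ satisfies
\[
\pi_1\ge1-\beta-\alpha\beta\ge1-5\beta/4\ge11/16 .
\]

\noindent\textbf{Step 3: Removing the small gaps.} Under $P_1$ every mean lies in $[-1/12,\psi_*]$, where $\psi_*=\min(a_0/\sqrt n,1/12)$. Obtain $P_0$ from $P_1$ by giving $\zeta_0$ the mean $-4\psi_*$. All means then lie in $[-1/6,0]$, so $r$ is a winner. The exclusion probability $\pi_0$ under $P_0$ is at most $\alpha$.

By data processing, the sum of the two Kullback--Leibler divergences between $P_0^n$ and $P_1^n$ is at most that for $n$ copies of $\zeta_0$, namely
\[
2n\psi_*\log\frac{1+4\psi_*}{1-4\psi_*}\le24n\psi_*^2\le24\sqrt c\,L .
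\]
By data processing again, and because $L\ge\log16$, it is at least
\[
(\pi_1-\pi_0)\log\frac{\pi_1(1-\pi_0)}{\pi_0(1-\pi_1)}\ge\frac7{16}(L-1)\ge\frac L4 .
\]
This is a contradiction for small $c$.\qed

\subsection{Proof of Part (b)}

Let $j$ attain the minimum in $\mathcal M_n$. The term with $j=q$ is positive, so $j>q$. Put $d=\theta_1+u_j$ and $z=\sqrt{2\log(j/q)}$. Then $0<d\le z-M$, so $z\ge M$ and $j\ge2q$. Apply Lemma~\ref{lem:hide} with
\[
I=\{1,\dots,q\},\quad J=\{q+1,\dots,j\},\quad \gamma=0,\quad R=d/\sqrt n\le1/6,\quad B=\lceil e^{z^2/2-Mz/4}\rceil .
\]
Here $D\ge qe^{z^2/2}/2\ge2qB$ for large $M$. Let the remaining $T_s$ be independent signs with means $\psi_s$.

Under $\mathsf K_0$ the candidate $r$ is a winner. Under each $\mathsf K_v$ with $v\ge1$, the profile is a permutation of $\Delta$. So the power of a valid rule is at most
\[
\alpha+\mathsf T(\nu,B)+8ze^{-Mz/4},
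\]
and the last term is at most $e^{-M^2/8}$.

It remains to bound $\mathsf T(\nu,B)$, where $\nu=R/(1-R)\le1/5$. Under $\P_\nu$, $\log\Lambda$ is a sum of $n$ independent terms, each with range $\log\frac{1+\nu}{1-\nu}\le4R$. Its mean is
\[
n\sum_{i\ge1}\frac{\nu^{2i}}{2i(2i-1)}\le n\Big(\frac{\nu^2}2+\nu^4\Big)\le\frac{d^2}2+\frac{Cd^3}{\sqrt n}\le\frac{z(z-M)}2+1,
\]
since $d^2\le2\log p$ and $n\ge C\log^3p$. Take $\log\Lambda_0=z^2/2-3Mz/8$. This exceeds the mean by at least $Mz/8-1\ge Mz/16$. By Hoeffding's inequality,
\[
\P_\nu(\Lambda>\Lambda_0)\le\exp\Big\{-\frac{2(Mz/16)^2}{16d^2}\Big\}\le e^{-M^2/2048}.
\]
Finally $(\Lambda_0/B)^{1/2}\le e^{-Mz/16}\le e^{-M^2/16}$. The second bound in \eqref{eq:T} completes the proof.\qed

\end{document}
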